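# How Much Can Sketching Improve Frequent Directions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SpFD of Teng and Chu compresses a matrix to $q\ell$ rows by a sparse subspace embedding (SpEmb), and then to $\ell$ rows by frequent directions (FD). In their experiments it is sometimes more accurate than FD itself. We determine how large this advantage can be. Let SpEmb and FD, the latter on randomly ordered rows, use a sketch size $L\ge\ell$. Suppose the target rank satisfies $2\le k\le\ell$, and that $q\ge C$ and $\ell\ge C\ln^5(q\ell)$ for an absolute constant $C$. Then the largest factor by which the median spectral error of SpFD can fall below those of both methods is $\sqrt{1+q\ell/(L+1-k)}$, up to powers of $\ln(q\ell)$. If moreover $\ell\ge Ck\ln^5(q\ell)$ and $L\le q\ell/(C\ln^3(q\ell))$, there are tall random matrices with one nonzero entry per row on which SpFD returns the best rank-$k$ approximation exactly, while FD and SpEmb have errors of the order of FD's worst-case guarantee. Each of these outcomes has probability at least $0.9$.

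## 1 Introduction

A sketching method for low rank approximation replaces a matrix $A\in\mathbb R^{n\times d}$ by a matrix $B$ with few rows, and looks for a rank-$k$ approximation in the row space of $B$. Sparse subspace embedding (SpEmb) [1] forms $B$ from random signed sums of rows and is very fast. Frequent directions (FD) [2], [3] forms $B$ by repeatedly shrinking singular values. It is slower, but its memory is optimal in the worst case up to the word size [4].

Several algorithms accelerate FD by compressing its input first [5], [6], [7]. The algorithm SpFD of Teng and Chu [8] shuffles the rows, cuts them into $q$ blocks, compresses each block to $\ell$ rows by SpEmb, and runs FD on the result. Its analysis adds the error of the embedding to the error of FD, so the embedding appears only as a cost. Yet Teng and Chu report datasets on which SpFD is more accurate than FD, and they suggest that some sketching may improve FD. We know of no theorem that confirms or limits this effect.

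*By how much can SpFD outperform both of its ingredients on the same matrix?* A convincing example should not depend on a bad row order for FD, since shuffling alone would repair that. It should also survive when the competitors are given larger sketches. We therefore run FD on randomly ordered rows, and allow FD and SpEmb any sketch size $L\ge\ell$.

Under the conditions in the abstract, the answer in the spectral norm is
$$\sqrt{1+\frac{q\ell}{L+1-k}}$$
up to logarithmic factors. Thus SpFD, whose buffer has $2\ell$ rows, can be more accurate than FD with nearly $q\ell$ rows. The upper bound holds for every matrix. The matching examples are very tall matrices built for the given parameters, and one of them relies on many rows having exactly equal norms.

Section 2 recalls the three algorithms. Section 3 constructs the examples and proves the matching limit. Section 4 lists some open questions.

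## 2 Related Work

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, let $A_k$ be a best rank-$k$ approximation, and put $\tau=\|A-A_k\|_F^2$. We assume $\operatorname{rank}A>k$. Eigenvalues $\lambda_i(\cdot)$ are listed in non-increasing order and are zero beyond the dimension. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may differ between occurrences.

Given a sketch $B$, let the columns of $V$ be an orthonormal basis of its row space, and let $\Pi=VV^T$. As in [8, Theorem 1], the output is $\tilde A_k=[AV]_kV^T$, the best rank-$k$ approximation in that row space for the Frobenius norm. If $B$ is rank deficient, we do not pad $V$. We use the accuracy measures of [8]:
$$\rho_2=\frac{\|A-\tilde A_k\|_2}{\|A-A_k\|_2},\qquad \rho_F=\frac{\|A-\tilde A_k\|_F}{\|A-A_k\|_F}.$$

We have $\tilde A_k=AQ$ for an orthogonal projector $Q\preceq\Pi$ of rank at most $k$. Also, $A-\tilde A_k$ is the sum of $A(I-\Pi)$ and $(AV-[AV]_k)V^T$, whose row spaces are orthogonal. Hence
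$$\|A(I-\Pi)\|_2^2\le\|A-\tilde A_k\|_2^2\le\min\{\sigma_1^2,\ \sigma_{k+1}^2+\|A(I-\Pi)\|_2^2\}.\tag{1}$$

### 2.1 Sparse Subspace Embedding (SpEmb)

SpEmb of size $L$ gives each row an independent random sign and adds it to one of $L$ *buckets*, chosen independently and uniformly. The buckets are the rows of $B$.

For Gaussian sketches, the dependence of the error on the oversampling $L-k$ is well understood. See [9] for upper bounds and [10], [11] for sharp worst-case results. Lemmas 1 and 5 below are sparse counterparts of the lower bounds of Witten and Candès [10].

### 2.2 Frequent Directions (FD)

FD of size $L$ reads a matrix $X$ in consecutive blocks $X_1,\dots,X_T$ of $L$ rows. In terms of Gram matrices, it starts from $G_0=0$ and computes
$$M_t=G_{t-1}+X_t^TX_t,\qquad\delta_t=\lambda_{L+1}(M_t),\qquad G_t=(M_t-\delta_tI)_+ ,$$
where $(\cdot)_+$ replaces negative eigenvalues by zero. Each $G_t$ has rank at most $L$, and the sketch satisfies $B^TB=G_T$. Put $\Delta_t=\delta_1+\dots+\delta_t$. The analysis of [2], [3] gives $G_t\preceq M_t\preceq X^TX$ and, for $k\le L$,
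$$0\preceq X^TX-B^TB\preceq\Delta_TI,\qquad \Delta_T\le\frac{\|X-X_k\|_F^2}{L+1-k},\tag{2}$$
where $X_k$ here denotes the best rank-$k$ approximation of $X$. The first pair of inequalities also holds for every prefix of the blocks.

Write $s=L+1-k$. For $X=A$, in any row order, FD satisfies
$$\rho_F^2\le1+k/s,\qquad \|A-\tilde A_k\|_2^2\le\min\{\sigma_1^2,\ \sigma_{k+1}^2+\tau/s\}.\tag{3}$$
The first bound is from [3], and the second follows from (1) and (2). On rows with one nonzero entry, FD reduces to a weighted form of the Misra–Gries algorithm [12], which motivated it.

### 2.3 Fast Frequent Directions (SpFD)

Assume $q\mid n$, and put $m=q\ell$. SpFD permutes the rows uniformly at random, splits them into $q$ equal blocks, and applies an independent SpEmb of size $\ell$ to each block. This gives a matrix $Y$ with $m$ buckets as rows. The sketch $B$ is the result of FD of size $\ell$ on $Y$.

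## 3 The Advantage of SpFD over FD and SpEmb

Our examples contain a few weak signal directions, some noise rows, and a very large number of background rows of low rank. The background keeps the noise rows far apart, so FD meets them one at a time. SpFD compresses the background and meets many noise rows at once. This helps in two different ways.

* If most noise rows have equal norms, one shrinking step removes many of them together. For a suitable noise density, SpFD becomes periodic and does not shrink at all between these steps. Its last block then reaches the output intact. In FD, a small share of unequal norms destroys this synchronization.
* If $L$ is close to $k$, FD has only about $s$ rows available for noise, and its total shrinkage is of order $\tau/s$. SpFD discards about $\ell$ noise directions per step, and its total shrinkage is $O(\tau/\ell)$.

**The random matrix.** The first $k_0$ columns are *signal* columns. Of these, the first $r$ are *background* columns and the other $g=k_0-r$ are *weak* columns. The $n$ rows are drawn independently as follows.

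* With probability $N/n$, the row is a *noise row*. It has a single entry $\sqrt W$, in a new column used by no other row. With probability $1-\eta$ it is a *unit row*, with weight $W=1$. Otherwise $W$ is uniform on $[1/2,1]$.
* For each weak column $j$, with probability $\kappa/n$ the row is $\sqrt\omega\,e_j^T$. We call it a *$j$-row*.
* Otherwise it is a *background row*, with independent $\mathcal N(0,1)$ entries in the background columns and zeros elsewhere.

Noise rows and $j$-rows are called *special*. Up to relabeling columns, the distribution is invariant under row permutations. Shuffling therefore changes nothing for any of the algorithms.

We use the two settings in Table 1. In both, $2\le k_0\le k\le\ell\le L$, and
$$\kappa=10^{-4}N/h,\qquad\Lambda=\kappa\omega .$$

| | Setting I | Setting II |
|---|---|---|
| Assumptions | integer $p\ge2$ with $p\nmid q$; $\ \ell\ge Cp^3k_0\ln^2m$; $\ L\le cm/(p^2\ln m)$ | $k_0=k$; $\ q\ge C$; $\ s\le c\ell$ |
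| $r$ | $1$ | $k-1$ |
| $N$ | $m/(p-5/8)$ | $100\,m\ln m$ |
| $\eta$ | $1/(40p)$ | $1$ |
| $h$ | $\lceil10^5p^2k_0\ln m\rceil$ | $s+1$ |
| $\omega$ | $1/R$, where $R=\lceil48L/h\rceil$ | $1/2$ |

*Table 1: The two settings.*

In both settings the assumptions imply
$$L\le m,\quad N\ge100L\ln m,\quad\kappa\ge100q\ln m,\quad g\kappa\le10^{-4}N,\quad\Lambda\ge8,\quad 10^{-6}\le\frac{\Lambda(L-r)}N\le10^{-4}.\tag{4}$$

We fix all these parameters and take $n$ to be a sufficiently large multiple of $q$. The notation $o(1)$ refers to $n\to\infty$. In this limit, the numbers of special rows of each type in each bucket converge in total variation to independent Poisson variables.

Call an event *likely* if it has probability $1-O(1/m)-o(1)$. A Poisson variable of mean $a$ lies outside $[a/2,2a]$ with probability at most $2e^{-a/8}$. So the following event $\mathcal E$ is likely:

* there are between $N/2$ and $2N$ noise rows;
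* for each weak column $j$, there are between $\kappa/2$ and $2\kappa$ $j$-rows;
* the background block of $A^TA$ lies between $(n/2)I$ and $2nI$.

The matrix $A^TA$ is the direct sum of its background block and a diagonal matrix. On $\mathcal E$, its weak diagonal entries lie in $[\Lambda/2,2\Lambda]$, the top $k_0$ right singular vectors span the signal coordinates, $1/2\le\sigma_{k+1}^2\le1$, and $\tau\le2N$. There are at most $3N$ special rows.

### 3.1 What SpEmb and FD Lose

We show that both competitors miss half of the weak signal, in the sense that
$$\sum_{j\text{ weak}}\|\Pi e_j\|^2\le g/2.\tag{5}$$

**Lemma 1.** *In either setting, let $k\le L'\le L$. Then SpEmb of size $L'$ satisfies (5) with probability at least $0.95$.*

*Proof.* Let $B_{\rm bg}$ and $B_{\rm noi}$ consist of the background and noise columns of $B$. By (4), it is likely that every bucket receives at least $N/(2L')$ noise rows. The rows of $B_{\rm noi}$ have disjoint supports, so then
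$$B_{\rm noi}B_{\rm noi}^T\succeq\frac N{4L'}I.$$
Next, $B_{\rm bg}=D\Omega$, where $\Omega$ is a standard Gaussian $L'\times r$ matrix and $D$ is diagonal with entries $(1+o(1))\sqrt{n/L'}$. So $B_{\rm bg}$ has rank $r$ with probability $1-o(1)$, and $\|B_{\rm bg}^\dagger\|_2\to0$ in probability.

Fix a weak column $j$. Let $y=Be_j$, and let $y'$ be the component of $y$ orthogonal to the range of $B_{\rm bg}$. Let $z$ have entries $B_{\rm bg}^\dagger y$ in the background coordinates, $B_{\rm noi}^\dagger y'$ in the noise coordinates, and zeros elsewhere. Then $Bz=Be_j$, so $\Pi e_j=\Pi z$ and
$$\|\Pi e_j\|^2\le\|z\|^2\le o(1)+\frac{4L'}N\|y'\|^2 .$$

Given $A$ and $B_{\rm bg}$, we have $\mathbb E[yy^T]=(A^TA)_{jj}I/L'$. On $\mathcal E$ this gives $\mathbb E\|y'\|^2\le2\Lambda(L'-r)/L'$. By (4), the last term in the display has mean at most $8\cdot10^{-4}$. Summing over $j$ and applying Markov's inequality proves (5). ∎

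**Lemma 2.** *In either setting, let $k\le L'\le L$. Then FD of size $L'$ satisfies (5) with probability at least $0.95$.*

*Proof.* With probability $1-o(1)$, no block contains two special rows, and the blocks preceding the first special row have a background Gram matrix with smallest eigenvalue above $3N$. Assume these events and $\mathcal E$. None of them involves the weights $W$.

Each $M_t$ and $G_t$ is the direct sum of a background block and a diagonal matrix. If $\delta_t>0$, then $M_t$ has at least $L'+1>r$ eigenvalues that are at least $\delta_t$. So some entry of the diagonal part decreases by $\delta_t$, and therefore $\Delta_T\le3N$. By (2), the background block of $G_t$ has rank $r$ from the step before the first special row onward.

For a noise row of weight $W$ in block $t$, call $\Delta_{t-1}$ its *entry level* and $f=\Delta_{t-1}+W$ its *exit level*. For $u\ge t$, its diagonal entry is $(f-\Delta_{u-1})_+$ in $M_u$ and $(f-\Delta_u)_+$ in $G_u$. We claim that
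$$\text{each interval }[x,x+\tfrac12)\text{ contains at most }L'-r+1\text{ entry levels},\tag{6}$$
counted with multiplicity. Indeed, just before the last of these rows arrives, all the others still have positive entries. The sketch has room for only $L'-r$ such entries.

Let $I_i=[i\omega,(i+1)\omega)$. Let $\alpha_i$ and $\beta_i$ count the noise rows whose entry levels and exit levels, respectively, lie in $I_i$.

**Step 1: the entry levels spread out.** We show that the following is likely, for a suitable $i_0$:
$$\alpha_i\le h\text{ for all }i\ge i_0,\text{ and at most half of the noise rows enter below }i_0\omega.\tag{7}$$
In Setting II this follows from (6), with $i_0=0$. Now consider Setting I.

We first show that $\alpha_i\le\beta_i+k_0$ for $i\ge1$. Assume $\alpha_i>0$, and let $t$ be the first index with $\Delta_t\ge i\omega$. Then $\delta_t>0$, so at least $L'+1-k_0$ noise entries of $M_t$ are at least $\delta_t$. Their rows enter below $i\omega$ and exit at or above $i\omega$. Together with the rows entering in $I_i$, we have at least $L'+1-k_0+\alpha_i$ rows that exit at or above $i\omega$.

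Consider the moment just before the last of these rows arrives. Each of the others that exits at or above $(i+1)\omega$ still has a positive entry. So at most $L'+1$ of the rows exit beyond $I_i$, which gives $\beta_i\ge\alpha_i-k_0$.

Next, condition on everything except the weights, and reveal the weights in order of arrival. The entry level of a row is determined by the earlier weights. Fix $i\ge R$.

* A unit row exits in $I_i$ exactly when it enters in $I_{i-R}$.
* Any other noise row exits in $I_i$ with conditional probability at most $2\omega$, and only if it enters in $[i\omega-1,i\omega)$. By (6), at most $2L$ rows enter there.

Hence the sum $\pi_i$ of the conditional probabilities of exiting in $I_i$ satisfies
$$\pi_i\le(1-\eta)\alpha_{i-R}+4\eta\omega L.$$
The exponential supermartingale for adapted indicators gives $\mathbb E\exp(\theta\beta_i-(e^\theta-1)\pi_i)\le1$. Take $\theta=\eta/2$. Except with probability $m^{-4}$,
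$$\beta_i\le(1+\eta/2)\pi_i+8\ln m/\eta.$$
Only indices $i\le3NR\le3m^2$ can have $\alpha_i>0$. So it is likely that, for all $i\ge R$,
$$\alpha_i\le(1-\eta/2)\alpha_{i-R}+6\eta\omega L+8\ln m/\eta+k_0 .$$
Iterating, and using (6) for indices below $R$, we obtain
$$\alpha_i\le(1-\eta/2)^{\lfloor i/R\rfloor}L+12\omega L+16\ln m/\eta^2+2k_0/\eta .$$

Take $i_0=R\lceil2\ln L/\eta\rceil$. For $i\ge i_0$ the right side is at most $1+h/4+h/2\le h$. By (6) and the assumption on $L$, at most $2L\lceil2\ln L/\eta\rceil\le N/4$ rows enter below $i_0\omega$. This proves (7).

**Step 2: a weak column rarely survives.** This is the usual busy-period argument for a queue. Suppose that (7) holds and that $(G_T)_{jj}>0$ for a weak column $j$. Let $t$ be the last index with $(G_t)_{jj}=0$, and let $u\ge1$ be the number of $j$-rows after block $t$. Then
$$0<(G_T)_{jj}=u\omega-(\Delta_T-\Delta_t).$$
So the noise rows that follow the $u$-th last $j$-row enter in at most $u+1\le2u$ of the intervals $I_i$. These rows form a final segment of the noise rows, so by (7) at least half of them enter at or above $i_0\omega$. There are therefore at most $4uh$ of them.

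Now list only the noise rows and the $j$-rows. We have shown that, for some $u\ge1$, at least $u$ of the last $5hu$ rows in the list are $j$-rows. In the original distribution, given the length of the list, its types are independent, and each is $j$ with probability at most $\kappa/N$. So this event has probability at most
$$\sum_{u\ge1}\binom{5hu}{u}\Big(\frac\kappa N\Big)^u\le\sum_{u\ge1}(5e\cdot10^{-4})^u<0.002 .$$
By Markov's inequality, it occurs for more than $g/2$ weak columns with probability at most $0.004$. Every other weak column has $(G_T)_{jj}=0$, and hence $\Pi e_j=0$. ∎

**Remark 1.** The proof works for any block length between $1$ and $L'$. It therefore also covers the version of FD that shrinks after every row.

### 3.2 What SpFD Keeps

**Lemma 3.** *In Setting I, it is likely that SpFD has $\delta_t=1$ whenever $p\mid t$ and $\delta_t=0$ otherwise, and that the row space of $B$ contains $e_1,\dots,e_{k_0}$.*

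*Proof.* The mean number of noise rows in a bucket is $\mu=N/m=1/(p-5/8)\le8/11$. Put $\phi=1-e^{-\mu}$. The inequality $\mu/(1-e^{-\mu})\le1+\mu/2+\mu^2/12$ gives $1/\phi\le p-1/16$. Therefore
$$(1-\eta)p\phi\ge1+\frac1{32p},\qquad p\mu-\phi\le1+\frac5{8p-5}-\frac1p\le1-\frac1{11p}.\tag{8}$$

Call blocks $(\gamma-1)p+1,\dots,\gamma p$ the $\gamma$-th *cycle*. Let $K_{\gamma,j}$ count its buckets with more than $j$ noise rows, with $K_{\gamma,j}=0$ for $\gamma\le0$. Let $U_\gamma$ count the buckets that contain noise in its first $p-1$ blocks, ignoring blocks beyond $q$. Put $J=\lceil3\ln m\rceil$. The following events are likely.

**(a)** No bucket has more than $J$ noise rows. This follows from the Poisson tail bound.

**(b)** Every complete cycle has more than $\ell$ buckets that contain a unit row. A bucket does so with probability $1-e^{-(1-\eta)\mu}\ge(1-\eta)\phi$. By (8) and the Chernoff bound, a given cycle fails with probability at most $e^{-c\ell/p^2}$.

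**(c)** For every $\gamma\ge0$ with $\gamma p\le q$,
$$U_{\gamma+1}+\sum_{j=1}^JK_{\gamma+1-j,\,j}\le\ell-k_0(J+1).$$
The terms on the left involve different cycles, so the left side is a sum of independent indicators. Its mean is at most
$$(p-1)\phi\ell+p(\mu-\phi)\ell=(p\mu-\phi)\ell.$$
Since $k_0(J+1)\le\ell/(22p)$, (8) again bounds the failure probability by $e^{-c\ell/p^2}$.

**(d)** The last block has a nonempty bucket with no special row. For each weak $j$, it also has a bucket whose only special row is a single $j$-row. Since $N+g\kappa\le m$, the failure probability is at most $(1-1/e)^\ell+g\,e^{-\kappa/(eq)}+o(1)$.

Assume (a)–(d). For a positive semidefinite matrix $M$, let $\nu(M,x)$ count its eigenvalues above $x$, and let $M^\circ$ be its principal submatrix on the noise columns. By interlacing,
$$\nu(M^\circ,x)\le\nu(M,x)\le\nu(M^\circ,x)+k_0 .$$
We prove the formula for $\delta_t$ by induction on $t$.

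*Case $t=\gamma p$.* No shrinking has occurred since step $(\gamma-1)p$. Different buckets use different noise columns. So $M_t^\circ$ is the direct sum of $G_{(\gamma-1)p}^\circ$ and one matrix of rank at most one for each bucket of the cycle. The nonzero eigenvalue of such a matrix is the total noise weight in its bucket. Hence, for $1\le j\le J$,
$$\nu(M_{\gamma p},j)\le k_0+K_{\gamma,j}+\nu(G^\circ_{(\gamma-1)p},j).$$

The last term is zero if $\gamma=1$. It is also zero if $j=J$, because $G^\circ_{(\gamma-1)p}\preceq(Y^TY)^\circ\preceq JI$ by (a). Otherwise it is at most $\nu(M_{(\gamma-1)p},j+1)$, because $\delta_{(\gamma-1)p}=1$. The same inequalities hold for earlier cycles. Iterating gives
$$\nu(M_{\gamma p},1)\le k_0J+\sum_{j=1}^JK_{\gamma+1-j,\,j}.\tag{9}$$
By (c) this is at most $\ell$, so $\delta_t\le1$. By (b), $\delta_t\ge\lambda_{\ell+1}(M_t^\circ)\ge1$. Thus $\delta_t=1$, and the right side of (9) bounds the rank of $G_{\gamma p}$.

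*Case $\gamma p<t<(\gamma+1)p$.* No shrinking has occurred since step $\gamma p$. Buckets without noise lie in the $k_0$ signal coordinates. By (9) and (c),
$$\operatorname{rank}M_t\le\operatorname{rank}G_{\gamma p}+U_{\gamma+1}+k_0\le\ell .$$
So $\delta_t=0$, which completes the induction.

Since $p\nmid q$, we have $\delta_q=0$. The row space of $B$ therefore contains every bucket of the last block. By (d) it contains $e_1$ almost surely, and then it contains each weak $e_j$. ∎

**Remark 2.** Here the total shrinkage is $\lfloor q/p\rfloor$. This exceeds the weak squared singular values by a factor of order $L/\ell$. The covariance bound (2), on which the analysis in [8] rests, would allow all of these directions to be lost.

**Lemma 4.** *In Setting II, SpFD satisfies $\|A(I-\Pi)\|_2^2\le C\ln m$ with probability at least $0.95$.*

*Proof.* Use the subscripts $\rm sig$ and $\rm noi$ for the signal and noise columns, and put $w=N/m=100\ln m$. It is likely that every bucket has at most $2w$ noise rows, so that $\|Y_{\rm noi}\|_2^2\le2w$. As $\ell\ge k$, we get $\delta_t\le\lambda_{k+1}(Y^TY)\le2w$ for every $t$. By (4) and $s\le c\ell$,
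$$\Delta_q\le2qw=2N/\ell\le\Lambda/8.$$

Let $y=Ye_k$ be the weak column. In the Poisson limit, $\|y\|^2$ has mean $\Lambda$ and variance $\Lambda^2(1/\kappa+2/m)$. So $\|y\|^2\ge\Lambda/2$ with probability at least $0.99$.

The background columns of $Y$ are $D\Omega$. Here $D$ is diagonal with entries $(1+o(1))\sqrt{n/m}$, and $\Omega$ is a standard Gaussian $m\times r$ matrix independent of $y$. We use the bound $\mathbb P[\sigma_{\min}(\Omega)<\sqrt m-\sqrt r-u]\le e^{-u^2/2}$ from [13], together with $\mathbb E[\|\Omega^Ty\|^2\mid y]=r\|y\|^2$. Since $m/r\ge q\ge C$, with probability at least $0.99$ we have
$$\Omega^T\Omega\succeq0.8\,mI,\qquad\|\Omega^Ty\|\le0.2\sqrt m\,\|y\|.$$
The Gram matrix of $[\,\Omega/\sqrt m,\ y/\|y\|\,]$ is then at least $0.6I$. With $H=\operatorname{diag}(nI_r,\Lambda)$, it follows for large $n$ that $Y_{\rm sig}^TY_{\rm sig}\succeq H/4$.

By (2), $B_{\rm sig}^TB_{\rm sig}\succeq H/8$ and $\|B_{\rm noi}\|_2^2\le2w$. On $\mathcal E$ we have $A_{\rm sig}^TA_{\rm sig}\preceq2H$. So if $Bx=0$, then
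$$\|A_{\rm sig}x_{\rm sig}\|^2\le16\|B_{\rm sig}x_{\rm sig}\|^2=16\|B_{\rm noi}x_{\rm noi}\|^2\le32w\|x\|^2 .$$
Hence $\|Ax\|^2\le(32w+1)\|x\|^2$ on the null space of $B$. ∎

### 3.3 What SpFD Cannot Do

The next lemma applies to an arbitrary matrix. It uses the following inequality [14, Theorem 4.1.1]. For fixed $m\times m$ matrices $H_j$ and independent random signs $\zeta_j$,
$$\mathbb E\Big\|\sum_j\zeta_jH_j\Big\|_2\le\sqrt{2v\ln(2m)},\qquad v=\max\Big\{\Big\|\sum_jH_jH_j^T\Big\|_2,\ \Big\|\sum_jH_j^TH_j\Big\|_2\Big\}.\tag{10}$$

**Lemma 5.** *Let $k\ge1$ and $m\ge2$, and let $A$ satisfy $\tau\ge C\sigma_{k+1}^2\,m\ln^2m$. With probability at least $0.9$, every orthogonal projector $\Pi$ onto a subspace of the row space of $Y$ satisfies*
$$\|A(I-\Pi)\|_2^2\ge\tfrac1{81}\min\{\sigma_1^2,\ \tau/m\}.$$

*Proof.* Scale $A$ so that $\sigma_{k+1}=1$, and put $w=\tau/m$. Let $a_i^T$ be the rows of $A-A_k$, so that $\sum_ia_ia_i^T\preceq I$. Let $b(i)$ and $\zeta_i$ be the bucket and sign of row $i$. Define
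$$Z=\sum_i\zeta_ie_{b(i)}a_i^T,\qquad w_b=\sum_{i:\,b(i)=b}\|a_i\|^2,\qquad O=ZZ^T-\operatorname{diag}(w_b).$$

Each block is a uniformly random set of $n/q$ rows. For every real $\theta$, Maclaurin's inequality and $\|a_i\|\le1$ give
$$\mathbb Ee^{\theta w_b}=\mathbb E\prod_{i\in\text{block}}\Big(1+\frac{e^{\theta\|a_i\|^2}-1}\ell\Big)\le\Big(1+\frac{\tau(e^\theta-1)}{n\ell}\Big)^{n/q}\le e^{w(e^\theta-1)}.$$
So the Poisson tail bounds apply, and all $w_b$ lie in $[w/2,2w]$ with probability at least $0.99$. Fix such an assignment of buckets.

We bound $O$ by the standard decoupling argument. Let $Z'$ be a copy of $Z$ with independent signs. For a uniformly random set $F$ of rows, let $Z_F$ be the part of the sum $Z$ over $F$. Then $O=4\,\mathbb E_F[Z_FZ_{F^c}^T]$. Two applications of Jensen's inequality give
$$\mathbb E\|O\|_2\le4\,\mathbb E\|Z_F(Z'_{F^c})^T\|_2\le4\,\mathbb E\|ZZ'^T\|_2 .$$

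Given $Z$, apply (10) with $H_j=Za_je_{b(j)}^T$. The first variance term is at most $\|ZZ^T\|_2\le2w+\|O\|_2$. The second is $\max_b\xi_b$, where $\xi_b=\sum_{j:\,b(j)=b}\|Za_j\|^2$.

Each $\xi_b$ is the squared Euclidean norm of a sum of fixed vectors with random signs, and $\mathbb E\xi_b\le w_b\le2w$. Khintchine's inequality gives $(\mathbb E\xi_b^u)^{1/u}\le4uw$ for $u\ge1$. Taking $u=\ln(2m)$ gives $\mathbb E\max_b\xi_b\le4ew\ln(2m)$. Therefore
$$(\mathbb E\|O\|_2)^2\le32\ln(2m)\big(\mathbb E\|O\|_2+2w+4ew\ln(2m)\big).$$
Since $w\ge C\ln^2m$, this implies $\mathbb E\|O\|_2\le w/400$. So $ZZ^T\succeq(w/4)I$ with conditional probability at least $0.99$.

Let $v_1$ be a top right singular vector of $A$ in the row space of $A_k$. As $\mathbb E\|Yv_1\|^2=\sigma_1^2$, we have $\|Yv_1\|^2\le20\sigma_1^2$ with probability at least $0.95$. On all these events, $z=Z^\dagger Yv_1$ lies in the row space of $A-A_k$ and satisfies
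$$Yz=Zz=Yv_1,\qquad\|z\|^2\le80\sigma_1^2/w.$$
The vector $x=v_1-z$ therefore has $\Pi x=0$, $\|Ax\|\ge\sigma_1$ and $\|x\|^2\le1+80\sigma_1^2/w$. This proves the lemma. ∎

### 3.4 Main Theorems

**Theorem 1.** *Let $2\le k_0\le k\le\ell\le L$, $m=q\ell$ and $s=L+1-k$. Draw $A$ as above, with $n$ sufficiently large. Run SpFD with parameters $(q,\ell)$, and run FD and SpEmb with any fixed size between $k$ and $L$. For each algorithm, the conclusion below holds with probability at least $0.9$ over $A$ and the algorithm's randomness.*

1. *(Setting I.) Suppose $p\ge2$ does not divide $q$, $\ell\ge Cp^3k_0\ln^2m$ and $L\le cm/(p^2\ln m)$. Then SpFD has $\rho_2=1$, while FD and SpEmb have*
$$\rho_2^2\ge\frac{cm}{pL}.$$
*If $k_0=k$, then in addition SpFD returns $A_k$ exactly, while FD and SpEmb have $\rho_F^2\ge1+ck/L$.*

2. *(Setting II.) Suppose $k_0=k$, $q\ge C$ and $s\le c\ell$. Then SpFD has $\rho_2^2\le C\ln m$, while FD and SpEmb have*
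$$\rho_2^2\ge\frac{cm\ln m}s.$$

*Proof.* We work on $\mathcal E$. For FD and SpEmb, Lemmas 1 and 2 give (5). So some weak column $j$ has $\|(I-\Pi)e_j\|^2\ge1/2$. Since $A^TA\succeq(\Lambda/2)e_je_j^T$, (1) and (4) give
$$\|A-\tilde A_k\|_2^2\ge\frac\Lambda4\ge\frac{cN}{L-r}.$$
As $\sigma_{k+1}\le1$, this proves both lower bounds on $\rho_2$.

In Setting I with $k_0=k$, the matrix $E=A^TA$ is diagonal. Write $\tilde A_k=AQ$ with $Q\preceq\Pi$ and $\operatorname{tr}Q\le k$. By (5) and $\Lambda\ge8$,
$$\|A-\tilde A_k\|_F^2-\tau=\sum_{j\le k}E_{jj}(1-Q_{jj})-\sum_{j>k}E_{jj}Q_{jj}\ge\sum_{j\le k}(E_{jj}-1)(1-Q_{jj})\ge\frac\Lambda4\cdot\frac{k-1}2 .$$
Dividing by $\tau\le2N$ gives $\rho_F^2\ge1+ck/L$.

For SpFD in Setting I, Lemma 3 shows that the row space of $B$ is the direct sum of the signal coordinates and a subspace of the noise coordinates. The singular values of $A\Pi$ exceed $1$ on the first summand and are at most $1$ on the second. So the range of $Q$ contains the signal coordinates, and $\|A-\tilde A_k\|_2\le1$. By event (b) in Lemma 3 there are more than $k$ unit rows, so $\sigma_{k+1}=1$. Thus $\rho_2=1$, and $\tilde A_k=A_k$ when $k_0=k$.

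For SpFD in Setting II, combine Lemma 4 with (1) and $1/2\le\sigma_{k+1}^2\le1$. ∎

To state that these examples are extremal, we use median errors, as the experiments in [8] do. For a fixed matrix $A$, let $e_{\rm SpFD}(A)$, $e_{\rm FD}(A)$ and $e_{\rm SpEmb}(A)$ be the medians of $\|A-\tilde A_k\|_2$. Here SpFD has parameters $(q,\ell)$, the other two algorithms have size $L$, and FD reads the rows in uniformly random order. Define
$$\Gamma=\sup_A\frac{\min\{e_{\rm FD}(A),\ e_{\rm SpEmb}(A)\}}{e_{\rm SpFD}(A)},$$
where $A$ ranges over all matrices of rank greater than $k$ with $q\mid n$.

**Theorem 2.** *Let $1\le k\le\ell\le L$, $m=q\ell\ge2$ and $s=L+1-k$.*

1. *For every matrix $A$, with probability at least $0.9$ over SpFD, the spectral error of FD of size $L$ in every row order is at most $C\sqrt{1+m\ln^2m/s}$ times that of SpFD.*

2. *If $k\ge2$, $q\ge C$ and $\ell\ge C\ln^5m$, then*
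$$\frac c{\ln^{3/2}m}\sqrt{1+\frac{q\ell}{L+1-k}}\ \le\ \Gamma\ \le\ C\ln m\,\sqrt{1+\frac{q\ell}{L+1-k}} .$$

*Proof.* Let $x$ be the squared spectral error of SpFD, so that $x\ge\sigma_{k+1}^2$. If the hypothesis of Lemma 5 fails, then $\tau\le Cx\,m\ln^2m$. If it holds, then with probability at least $0.9$ either $\sigma_1^2\le81x$ or $\tau\le81mx$. Here we use (1) and the fact that the row space of $B$ lies in that of $Y$. In each case (3) gives part 1. The upper bound on $\Gamma$ follows.

For the lower bound, note that the three failure probabilities in either part of Theorem 1 add up to at most $0.3$. Shuffling the input of FD does not change them. By averaging, there is a fixed matrix for which the three conditional failure probabilities add up to at most $0.3$. The bounds of Theorem 1 then hold for its median errors.

If $s\le c\ell$, Setting II gives $\Gamma^2\ge cm/s$, which suffices. Otherwise $L=s+k-1\le Cs$. Let $p$ be the least positive integer that does not divide $q$. Since $q\ge\operatorname{lcm}(1,\dots,p-1)\ge2^{p-2}$, we have $p\le C\ln m$. There are two cases.

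* If $L\le cm/(p^2\ln m)$, then Setting I with $k_0=2$ gives $\Gamma^2\ge cm/(s\ln m)$, which suffices.
* Otherwise $m/s\le C\ln^3m$, and it is enough to show $\Gamma\ge1$. On an identity matrix of order greater than $k$, all three spectral errors equal $1$. ∎

We draw three conclusions.

* With $k_0=k$ and $p$ chosen as in the last proof, Setting I applies whenever $\ell\ge Ck\ln^5m$ and $\ell\le L\le cm/\ln^3m$. Its matrices have one nonzero entry per row. SpFD is exact on them, while the errors of FD and SpEmb reach the order of both bounds in (3).
* For odd $q$ we may take $p=2$. With $L=\ell$, $q\ge C\ln m$ and $\ell\ge C\ln^2m$, SpFD can beat both methods by a factor of order $\sqrt q$.
* Setting II needs neither equal row norms nor a divisibility condition on $q$. It covers small oversampling. For $L=\ell=k$, with $k$ and $q$ above an absolute constant, the advantage is at least of order $\sqrt{qk}$.

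## 4 Concluding Remarks

The accuracy of SpFD need not lie between those of SpEmb and FD. Compressing the input changes which rows FD shrinks together, and on some matrices this is worth a factor of nearly $q$ in sketch size. By Theorem 2, it is never worth much more in the spectral norm: FD with $k+O(q\ell\ln^2(q\ell))$ rows matches SpFD up to a constant factor on every matrix, with probability at least $0.9$.

Several questions remain.

* Setting I uses exactly equal norms and a noise density tuned to $q$ and $\ell$. We do not know whether an unbounded advantage over FD with $L\gg\ell$ survives perturbations of constant relative size.
* Our examples are very tall and their constants are large. They show what is possible, but we do not claim that either mechanism causes the results reported in [8].
* The logarithmic gap in Theorem 2 is open. So are matching examples for $k=1$ and for $\ell$ below $\ln^5(q\ell)$ in general.
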